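\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\cts}{\mathrm{cts}}
\newcommand{\At}{\widetilde A}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}

\title{A Second-Moment Proof of Coefficient Recovery\\
for Mesh-Free Weak-Form Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of arXiv:2611.18455, which bounds
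the errors of oracle least squares and LASSO when an interaction kernel is
learned from noisy positions and sampled particle pairs. We write each design
feature as an inner product of test gradients with forces. The elementary
mean-square coupling controls the forces, and one application of the
Efron--Stein inequality controls the gradients. This removes the stopped moment
estimates, the fourth-moment propagation of chaos, and the U-statistic analysis
of the original proof. All four error terms keep their rates. The initial law
needs two moments instead of four, and the constant in the LASSO bound falls
from $144$ to $36$.
\end{abstract}

\noindent\textbf{Keywords:} Interaction-kernel learning, mean-field limit,
synchronous coupling, Efron--Stein inequality, LASSO.

\section{Introduction}

Once an interaction kernel is expanded in a dictionary, learning it from
particle trajectories becomes a linear regression. Weak formulations build this
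regression without differentiating the data \cite{MB}. The paper \cite{source}
assembles it from particle averages and randomly drawn pairs, and bounds the
coefficient error under an identifiability condition on the mean-field limit
alone. The substantial step is to place the $N$-particle design within
$O(N^{-1/2})$ of its limit in root mean square. The obstacle is the pair feature
$\nabla\varphi(x)\cdot\Phi(x-y)$, which need be neither bounded nor globally
Lipschitz when the atom $\Phi$ grows linearly.

One approach to such estimates couples the particles to independent
McKean--Vlasov copies \cite{Sznitman,Meleard}. The proof in \cite{source}, the
only proof of this theorem that we know, makes the comparison one pair at a
time. The growing Lipschitz constant then multiplies the coupling error, and
separating the two by Cauchy--Schwarz requires fourth moments of the particles,
of the copies, and of their difference. A U-statistic estimate is then needed
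for the copies.

Another approach exploits the diffusion, either through a change of measure
\cite{BPZ} or through backward parabolic equations \cite{PW}. These arguments
use nondegenerate noise, and the second also uses smoother coefficients and
higher moments. The theorem considered here allows Lipschitz kernels and
deterministic dynamics.

We keep the coupling, but sum over the source particle before comparing
anything. Our contributions are the following.
\begin{itemize}
  \item We treat each atom as a force acting on the particles. The variance
  calculation that drives the usual coupling then also controls the double sums
  in the design, and no U-statistic remains.
  \item We bound the one remaining product with a lemma on i.i.d.\ vectors and
  bounded, arbitrarily dependent weights (Lemma~\ref{lem:weights}). Its proof
  takes a few lines and involves no dynamics.
  \item We deduce both parts of \cite[Theorem~1]{source} without its
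  fourth-moment hypothesis.
\end{itemize}

The weak identity, the conditional variance of the sampled pairs, and the use of
Markov's inequality to transfer identifiability follow \cite{source}; the weak
identity also appears in \cite{MB}. Lemma~\ref{lem:coupling} is the classical
coupling argument \cite{Sznitman}, which we prove in the form needed.
Lemma~\ref{lem:weights} applies the familiar principle that a product measure
concentrates near any set of probability one half \cite{Ledoux}. The closest
statements we know are the damping lemmas for heavy-tailed sums in \cite{RT} and
\cite[Theorem~4.2]{RV}, neither of which is used here. The last step is the
standard LASSO cone argument \cite{BRT}. Starting it from the first-order
optimality condition, as in \cite{KLT}, accounts for the smaller constant.

\paragraph{Notation.}
The Euclidean norm on $\R^d$ is $|\cdot|$. An \emph{array} is an element of
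$(\R^d)^N$. For arrays we set $\ip xy:=N^{-1}\sum_i x_i\cdot y_i$ and
$|x|_N^2:=\ip xx$. We write $\rms Z$ for the root mean square of the norm of a
random object $Z$, using the Euclidean norm for scalars and vectors, the
Frobenius norm for matrices, and $|\cdot|_N$ for arrays. The relation
$a\lesssim b$ means $a\le Cb$, where $C$ depends only on the fixed quantities
listed in Appendix~\ref{app:assumptions}.

\section{Methodology}

This section recalls the model and estimators of \cite{source}. We suppress the
superscripts that record dependence on the numbers of particles, times, and
pairs.

\subsection{Particle Model and Observations}

For an unknown kernel $K^\star:\R^d\to\R^d$ and a known $\sigma\ge0$, the array
$X(t)$ solves
\begin{equation}
  dX_i(t)=\frac1N\sum_{j\ne i}K^\star(X_i(t)-X_j(t))\,dt+\sigma\,dW_i(t),
  \qquad 0\le t\le T.
  \label{eq:sde}
\end{equation}
One observes $Y_i^n=X_i(t_n)+\varepsilon^\obs_{i,n}$ at the times
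$t_n=n\Delta t$, $0\le n\le N_t$, where $N_t\Delta t=T$. The aim is to estimate
the coefficients in an expansion $K^\star=\sum_{m=1}^M\theta_m^\star\Phi_m$ with
known atoms $\Phi_m:\R^d\to\R^d$. Let $S$ be the support of $\theta^\star$ and
$s:=|S|$.

\subsection{Weak-Form Regression}

\paragraph{Responses and designs.}
Each of the $L$ rows $a=(\ell,k)$ combines a spatial test $\varphi_\ell$ with a
temporal test $\psi_k$. Its pair features are
$h_{a,m}(t,z,z'):=\psi_k(t)\nabla\varphi_\ell(z)\cdot\Phi_m(z-z')$. For an array
$x$, put
\begin{align*}
  \beta_a(t,x)&:=-\frac1N\sum_i\Bigl[\dot\psi_k(t)\varphi_\ell(x_i)
    +\frac{\sigma^2}2\psi_k(t)\Delta\varphi_\ell(x_i)\Bigr],\\
  H_{a,m}(t,x)&:=\frac1{N^2}\sum_{i\ne j}h_{a,m}(t,x_i,x_j).
\end{align*}
Given quadrature weights $w_n$, the continuous, latent discrete, and observed
regression systems are
\begin{align*}
  (b^\cts,A^\cts)&:=L^{-1/2}\int_0^T(\beta,H)(t,X(t))\,dt,\\
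  (b_X,A_X)&:=L^{-1/2}\sum_n w_n\,(\beta,H)(t_n,X(t_n)),\\
  (b_Y,A_Y)&:=L^{-1/2}\sum_n w_n\,(\beta,H)(t_n,Y^n).
\end{align*}

\paragraph{Sampled pairs and estimators.}
From $P$ random index pairs $(I_{n,\nu},J_{n,\nu})$ at each time, form
\[
  \At_{a,m}:=\frac{N-1}{\sqrt L\,NP}\sum_n\sum_{\nu=1}^P
  w_n\,h_{a,m}\bigl(t_n,Y^n_{I_{n,\nu}},Y^n_{J_{n,\nu}}\bigr).
\]
A subscript $S$ selects the columns or entries indexed by $S$. Oracle ordinary
least squares (OLS) and LASSO are
\[
  \hat\theta_S\in\argmin_{\vartheta\in\R^s}\|\At_S\vartheta-b_Y\|_2^2,
  \qquad
  \hat\theta^\lambda\in\argmin_{\vartheta\in\R^M}
  \tfrac12\|\At\vartheta-b_Y\|_2^2+\lambda\|\vartheta\|_1.
\]

\section{Main Recovery Result}

Our hypotheses, listed in Appendix~\ref{app:assumptions}, are those of
\cite[Theorem~1]{source} with the condition $\E|X_1(0)|^4<\infty$ deleted. Let
$\bar X_i$ solve the McKean--Vlasov equation
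\begin{equation}
  d\bar X_i(t)=(K^\star*\rho_t)(\bar X_i(t))\,dt+\sigma\,dW_i(t),
  \qquad \bar X_i(0)=X_i(0),\qquad \rho_t=\mathrm{Law}(\bar X_i(t)).
  \label{eq:mv}
\end{equation}
These processes are i.i.d. The continuum design is
\[
  A^\infty_{a,m}:=L^{-1/2}\int_0^T\!\!\iint
  h_{a,m}(t,z,z')\,\rho_t(dz)\,\rho_t(dz')\,dt.
\]
Write $R_\infty$ for its largest Euclidean column norm, and let
$\mathcal C_S:=\{u:\|u_{S^c}\|_1\le3\|u_S\|_1\}$. With
$Q_{\Delta t}:=\sum_nw_n^2$, the residual and design scales are
\begin{equation}
\begin{aligned}
  \mathcal V&:=C\Bigl(\frac{\sigma^2}N+(\Delta t)^{2p}+\sigma_\obs^2
    +\frac{Q_{\Delta t}}P\Bigr),\\
  \mathcal D&:=C\Bigl(\frac1N+(\Delta t)^{2p}+\sigma_\obs^2
    +\frac{Q_{\Delta t}}P\Bigr).
\end{aligned}
\label{eq:scales}
\end{equation}
Here $p$ is the quadrature order and $\sigma_\obs$ is the observation-noise
level.

\begin{theorem}[Coefficient recovery under second moments]
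\label{thm:main}
Let Assumptions~\ref{ass:particles}--\ref{ass:pairs} hold. There is a constant
$C>0$, depending only on the fixed quantities, for which
\begin{equation}
  \E\|b_Y-\At\theta^\star\|_2^2\le\mathcal V,
  \qquad
  \E\|\At-A^\infty\|_F^2\le\mathcal D.
  \label{eq:moments}
\end{equation}
Let $\gamma,\delta_A,\varepsilon>0$ satisfy $\delta_A+\varepsilon<1$ and
$\mathcal D\le\delta_A\gamma^2/4$. Then the following hold on an event of
probability at least $1-\delta_A-\varepsilon$.
\begin{enumerate}[label=(\roman*)]
  \item \textbf{Oracle OLS.} If $\|A_S^\infty v\|_2\ge\gamma\|v\|_2$ for all
  $v\in\R^s$, then
  \[
    \|\hat\theta_S-\theta_S^\star\|_2^2\le\frac{4\mathcal V}{\varepsilon\gamma^2}.
  \]
  \item \textbf{LASSO.} If $\|A^\infty v\|_2\ge\gamma\|v\|_2$ for all
  $v\in\mathcal C_S$, and
  $\lambda\ge2(R_\infty+\gamma/2)\sqrt{\mathcal V/\varepsilon}$, then the error
  $u:=\hat\theta^\lambda-\theta^\star$ of every minimizer satisfies
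  \[
    \|u_{S^c}\|_1\le3\|u_S\|_1,
    \qquad
    \|u\|_2^2\le\frac{36s\lambda^2}{\gamma^4}.
  \]
\end{enumerate}
Both conclusions remain valid for any other positive numbers $\mathcal V$ and
$\mathcal D$ that satisfy \eqref{eq:moments}.
\end{theorem}

Taking $\gamma=\gamma_\infty$ in (i) and $\gamma=\gamma_{\infty,\mathrm{sp}}$ in
(ii) gives \cite[Theorem~1]{source}. That paper names four constants where
\eqref{eq:scales} has one, and the last sentence of Theorem~\ref{thm:main}
covers every admissible choice of them. As there, the finite-particle term in
$\mathcal V$ vanishes when $\sigma=0$.

Appendix~\ref{app:proof} contains the whole proof. It has four supporting
statements, compared with thirteen in \cite[Appendix~C]{source}.
Table~\ref{tab:comparison} shows which arguments are removed or replaced.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Section numbers on the left refer to
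\cite{source}.}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}p{.46\linewidth}p{.48\linewidth}@{}}
\toprule
Original proof & Present proof\\
\midrule
Stopped It\^o estimates for the moments of the particles and their limit
(C.2.1, C.3.1)
& Gr\"onwall's inequality for the second moment of the limit, which the
particles inherit\\[4pt]
Fourth-moment propagation of chaos (C.3.1)
& Mean-square coupling, Lemma~\ref{lem:coupling}\\[4pt]
Weighted stability of each pair feature (C.3.1)
& One averaged product, Lemma~\ref{lem:weights}\\[4pt]
Symmetrized U-statistic and Hoeffding's variance bound (C.3.2)
& Not needed, since Lemma~\ref{lem:coupling} already controls the inner
sum\\[4pt]
Separate perturbation bounds along $\theta^\star$ (C.2.2)
& Not needed, since Proposition~\ref{prop:data} serves both scales\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The fourth moments in the original proof come from estimating pair features
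before averaging them. After averaging, the design is a pairing of bounded test
gradients with forces, and second moments suffice. The recovery theorem
therefore holds for every square-integrable initial law, including Student laws
with three degrees of freedom. As in \cite{source}, quadrature accuracy and
continuum identifiability remain hypotheses.

\subsection*{Generative AI Use}
This note was written by an AI system. Its proofs have not been checked in a
proof assistant.

\appendix

\section{Detailed Assumptions}
\label{app:assumptions}

The \emph{fixed quantities} are $d$, $T$, $\sigma$, $M$, $\|\theta^\star\|_2$,
$\E|X_1(0)|^2$, and the constants $C_K$, $C_\varepsilon$,
$\overline\sigma_\obs$, $C_\Phi$, $C_\varphi$, $C_\psi$, $C_{\mathrm{quad}}$,
$C_W$ below. In particular, all implied constants are uniform in $N$, $\Delta t$,
$P$, and $\sigma_\obs\in[0,\overline\sigma_\obs]$.

\begin{assumption}[Particle system]
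\label{ass:particles}
The $X_i(0)$ are i.i.d.\ and square-integrable. The standard Brownian motions
$W_i$ are independent of one another and of $X(0)$. Both $|K^\star(0)|$ and the
Lipschitz constant of $K^\star$ are at most $C_K$.
\end{assumption}

\begin{assumption}[Observation errors]
\label{ass:noise}
The collection $(\varepsilon^\obs_{i,n})_{i,n}$ is independent of $(X(0),W)$,
and $\E|\varepsilon^\obs_{i,n}|^2\le C_\varepsilon\sigma_\obs^2$ with
$0\le\sigma_\obs\le\overline\sigma_\obs$. Neither centering nor mutual
independence is required.
\end{assumption}

\begin{assumption}[Dictionary model]
We have $K^\star=\sum_m\theta^\star_m\Phi_m$. For each $m$, both $|\Phi_m(0)|$
and the Lipschitz constant of $\Phi_m$ are at most $C_\Phi$.
\end{assumption}

\begin{assumption}[Test functions]
The tests are deterministic. Each $\varphi_\ell\in C^3(\R^d)$ has derivatives of
orders zero to three bounded by $C_\varphi$. Each $\psi_k\in C_c^1((0,T))$
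satisfies $|\psi_k|,|\dot\psi_k|\le C_\psi$.
\end{assumption}

\begin{assumption}[Quadrature accuracy]
\label{ass:quadrature}
The weights obey $\sum_n|w_n|\le C_W$. For some $p>0$, each of
$\E\|b_X-b^\cts\|_2^2$ and $\E\|A_X-A^\cts\|_F^2$ is at most
$C_{\mathrm{quad}}(\Delta t)^{2p}$.
\end{assumption}

\begin{assumption}[Pair sampling]
\label{ass:pairs}
We have $N\ge2$ and $P\ge1$. The pairs $(I_{n,\nu},J_{n,\nu})$ are i.i.d.,
uniform on $\{(i,j):i\ne j\}$, and independent of the observations.
\end{assumption}

\section{Proof of Theorem~\ref{thm:main} and Supporting Results}
\label{app:proof}

Besides It\^o calculus and elementary inequalities, we use two textbook results.

\paragraph{Well-posedness \cite[Theorem~4.21]{CD}.}
Suppose a drift $v(z,\mu)$ is Lipschitz in $z$ and, for the $2$-Wasserstein
distance, in $\mu$. For a square-integrable initial value independent of $W$,
the equation $dZ=v(Z,\mathrm{Law}(Z))\,dt+\sigma\,dW$ has a unique strong
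solution, and $\sup_{t\le T}\E|Z(t)|^2<\infty$. This covers \eqref{eq:mv} and,
for each fixed $N$, \eqref{eq:sde}. We use it only to define the processes and
to know that the functions in Gr\"onwall's inequality are bounded.

\paragraph{Efron--Stein inequality \cite{ES,Steele}.}
Let $Z$ be a square-integrable function of independent variables
$V_1,\dots,V_N$. If $Z^{(i)}$ is obtained by replacing $V_i$ with an independent
copy $V_i'$, then $\Var Z\le\frac12\sum_i\E(Z-Z^{(i)})^2$.

\medskip
We estimate responses and designs entry by entry. Every entry carries the factor
$L^{-1/2}$, so summing the squared bounds over rows and columns costs at most a
factor $M$.

\subsection{Finite-Particle Weak Identity}

Apply It\^o's formula to $\psi_k(t)\varphi_\ell(X_i(t))$, which vanishes at
$t=0$ and $t=T$, and average over $i$. Since
$K^\star=\sum_m\theta_m^\star\Phi_m$, the result is
\[
  (b^\cts-A^\cts\theta^\star)_a
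  =\frac\sigma{\sqrt L\,N}\sum_i\int_0^T
  \psi_k(t)\nabla\varphi_\ell(X_i(t))\cdot dW_i(t).
\]
The integrands are bounded and the Brownian motions are independent, so It\^o's
isometry gives
\begin{equation}
  \rms{b^\cts-A^\cts\theta^\star}\lesssim\sigma N^{-1/2}.
  \label{eq:martingale}
\end{equation}

\subsection{Force Factorization and the Continuum Limit}

For $\Phi\in\{K^\star,\Phi_1,\dots,\Phi_M\}$, define the force array
$F^\Phi(x)$. For a given time $t$ and row $a=(\ell,k)$, define the gradient
array $G(x)$:
\[
  F^\Phi(x)_i:=\frac1N\sum_{j\ne i}\Phi(x_i-x_j),
  \qquad
  G(x)_i:=\psi_k(t)\nabla\varphi_\ell(x_i).
\]
The Lipschitz bound on $\Phi$ gives
$|F^\Phi(y)_i-F^\Phi(x)_i|\lesssim|y_i-x_i|+|y-x|_N$. Together with the bounds
on the tests, this yields
\begin{equation}
\begin{gathered}
  |F^\Phi(y)-F^\Phi(x)|_N+|G(y)-G(x)|_N\lesssim|y-x|_N,\\
  |F^\Phi(x)|_N\lesssim1+|x|_N,
  \qquad \max_i|G(x)_i|\lesssim1.
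\end{gathered}
\label{eq:lipschitz}
\end{equation}
The design feature factors as $H_{a,m}(t,y)=\ip{G(y)}{F^{\Phi_m}(y)}$. Adding
and subtracting $\ip{G(y)}v$ shows that, for all arrays $x,y,v$,
\begin{equation}
  \bigl|H_{a,m}(t,y)-\ip{G(x)}v\bigr|
  \lesssim|F^{\Phi_m}(y)-v|_N+\bigl|\ip{G(y)-G(x)}v\bigr|.
  \label{eq:split}
\end{equation}
The next two lemmas control the two terms on the right when $v$ is the
mean-field force
\[
  \bar F^\Phi_i(t):=(\Phi*\rho_t)(\bar X_i(t)),\qquad i=1,\dots,N.
\]
The entries of this array are i.i.d.

\begin{lemma}[Mean-square coupling of positions and forces]
\label{lem:coupling}
Uniformly in $t\in[0,T]$ and $\Phi\in\{K^\star,\Phi_1,\dots,\Phi_M\}$,
\begin{gather*}
  \rms{X(t)}+\rms{\bar F^\Phi(t)}\lesssim1,\\
  \rms{X(t)-\bar X(t)}+\rms{F^\Phi(X(t))-\bar F^\Phi(t)}\lesssim N^{-1/2}.
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
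Given $\bar X_1(t)$, the vectors $\zeta_j:=\Phi(\bar X_1(t)-\bar X_j(t))$,
$j\ge2$, are i.i.d.\ with mean $\bar F_1^\Phi(t)$. Jensen's inequality and
linear growth give
\[
  \rms{\bar F^\Phi(t)}\le\rms{\zeta_2}\lesssim1+\rms{\bar X(t)}.
\]
Using this with $\Phi=K^\star$ in the integral form of \eqref{eq:mv}, we get
$\rms{\bar X(t)}\lesssim1+\int_0^t\rms{\bar X(r)}\,dr$. By Gr\"onwall's
inequality, all three quantities in the last display are $\lesssim1$.

The conditional bias--variance decomposition now gives
\[
  \E\bigl|F^\Phi(\bar X(t))_1-\bar F^\Phi_1(t)\bigr|^2
  =\frac{(N-1)\,\E|\zeta_2-\bar F_1^\Phi(t)|^2+\E|\bar F_1^\Phi(t)|^2}{N^2}
  \lesssim\frac1N.
\]
The same holds for every particle index. By \eqref{eq:lipschitz},
\begin{equation}
  \rms{F^\Phi(X(t))-\bar F^\Phi(t)}\lesssim\rms{X(t)-\bar X(t)}+N^{-1/2}.
  \label{eq:force}
\end{equation}
Subtracting \eqref{eq:mv} from \eqref{eq:sde} cancels the noise and leaves
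\[
  X(t)-\bar X(t)=\int_0^t\bigl[F^{K^\star}(X(r))-\bar F^{K^\star}(r)\bigr]\,dr.
\]
Hence \eqref{eq:force} and Gr\"onwall's inequality give
$\rms{X(t)-\bar X(t)}\lesssim N^{-1/2}$. The force bound follows from
\eqref{eq:force}, and $\rms{X(t)}\lesssim1$ follows from the triangle inequality.
\end{proof}

In the second term of \eqref{eq:split}, the two factors are dependent. What
compensates for this is that one has bounded entries and the other has
independent entries.

\begin{lemma}[Averages with bounded dependent weights]
\label{lem:weights}
Let $V$ be an array with i.i.d.\ entries and $\kappa:=\rms V<\infty$. Let $U$ be
any random array on the same probability space with $\max_i|U_i|\le1$. Then
\[
  \rms{\ip UV}\le\sqrt2\,\kappa\,\bigl(\rms U+N^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We remove the dependence by maximizing over the weights. Set
\[
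  Z:=\max_{|u_1|,\dots,|u_N|\le1}
  \Bigl\{|\ip uV|-\sqrt2\,\kappa\,|u|_N\Bigr\}\ \ge0.
\]
Then $|\ip UV|\le\sqrt2\,\kappa|U|_N+Z$, so it suffices to prove
$\E Z^2\le2\kappa^2/N$.

Since $Z\le|V|_N$, it is square-integrable. Replacing $V_i$ by $V_i'$ changes
$Z$ by at most $|V_i-V_i'|/N$, and $\E|V_i-V_i'|^2\le2\kappa^2$. The
Efron--Stein inequality therefore gives $\Var Z\le\kappa^2/N$.

By Cauchy--Schwarz, $Z=0$ whenever $|V|_N^2\le2\kappa^2$. By Markov's
inequality, this happens with probability at least $1/2$. Thus
$(\E Z)^2\le\mathbb P(Z>0)\,\E Z^2\le\frac12\E Z^2$, and so
$\E Z^2\le2\Var Z\le2\kappa^2/N$.
\end{proof}

\begin{proposition}[Distance to the continuum design]
\label{prop:continuum}
We have $\rms{A^\cts-A^\infty}\lesssim N^{-1/2}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:continuum}]
Fix $t,a,m$, and take $y=X(t)$, $x=\bar X(t)$, and $v=\bar F^{\Phi_m}(t)$ in
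\eqref{eq:split}. By Lemma~\ref{lem:coupling}, the first term on the right has
root mean square $\lesssim N^{-1/2}$. By \eqref{eq:lipschitz} and the same
lemma, $U:=G(y)-G(x)$ satisfies $\max_i|U_i|\lesssim1$ and
$\rms U\lesssim N^{-1/2}$, while $\rms v\lesssim1$. Applied to a constant
multiple of $U$, Lemma~\ref{lem:weights} bounds the second term at the same
rate.

It remains to consider $\ip{G(x)}v$. This is an average of $N$ i.i.d.\ variables
with second moment $\lesssim1$ and mean
$\iint h_{a,m}(t,z,z')\,\rho_t(dz)\,\rho_t(dz')$. Consequently,
\[
  \Bigl\|H_{a,m}(t,X(t))-\iint h_{a,m}(t,z,z')\,\rho_t(dz)\,\rho_t(dz')
  \Bigr\|_{\mathrm{rms}}\lesssim N^{-1/2}.
\]
Integrating in $t$ with Minkowski's inequality proves the claim.
\end{proof}

\subsection{Quadrature, Observation, and Pair-Sampling Errors}

\begin{proposition}[Distance to the continuous regression]
\label{prop:data}
We have
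\[
  \rms{b_Y-b^\cts}+\rms{\At-A^\cts}
  \lesssim(\Delta t)^p+\sigma_\obs+\sqrt{Q_{\Delta t}/P}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
By Assumption~\ref{ass:quadrature}, passing from $(b^\cts,A^\cts)$ to
$(b_X,A_X)$ costs $\lesssim(\Delta t)^p$.

The functions $\varphi_\ell$ and $\Delta\varphi_\ell$ are Lipschitz. For the
design, use \eqref{eq:split} with $v=F^{\Phi_m}(x)$, followed by
Cauchy--Schwarz and \eqref{eq:lipschitz}. This gives
\[
  |\beta_a(t,y)-\beta_a(t,x)|+|H_{a,m}(t,y)-H_{a,m}(t,x)|
  \lesssim(1+|x|_N)\,|y-x|_N.
\]
For $x=X(t_n)$ and $y=Y^n$, the two factors on the right are independent by
Assumption~\ref{ass:noise}. Since $\rms{X(t_n)}\lesssim1$, their product has
root mean square $\lesssim\sigma_\obs$. Summing against $|w_n|$ shows that
passing from $(b_X,A_X)$ to $(b_Y,A_Y)$ costs $\lesssim\sigma_\obs$.

Given the observations, $\At_{a,m}$ is a sum of independent terms and has mean
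$(A_Y)_{a,m}$. Bounding each variance by a second moment, we obtain
\begin{equation}
\begin{aligned}
  L\,\E\bigl|(\At-A_Y)_{a,m}\bigr|^2
  &\le\sum_n\frac{w_n^2}P\,
    \E\bigl|h_{a,m}\bigl(t_n,Y^n_{I_{n,1}},Y^n_{J_{n,1}}\bigr)\bigr|^2\\
  &\lesssim\sum_n\frac{w_n^2}P\bigl(1+\rms{Y^n}^2\bigr)
  \lesssim\frac{Q_{\Delta t}}P.
\end{aligned}
\label{eq:sampling}
\end{equation}
The second inequality uses the linear growth of $\Phi_m$ and the uniform
distribution of each sampled index. The third uses
$\rms{Y^n}\lesssim1+\overline\sigma_\obs$. Adding the three errors finishes the
proof.
\end{proof}

\subsection{From Mean-Square Bounds to Coefficient Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi:=b_Y-\At\theta^\star$. Then
\begin{align*}
  \xi&=(b^\cts-A^\cts\theta^\star)+(b_Y-b^\cts)-(\At-A^\cts)\theta^\star,\\
  \At-A^\infty&=(\At-A^\cts)+(A^\cts-A^\infty).
\end{align*}
Thus \eqref{eq:martingale} and Propositions~\ref{prop:continuum}
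and~\ref{prop:data} prove \eqref{eq:moments}. The rest of the argument uses only
\eqref{eq:moments}, and not the formulas for $\mathcal V$ and $\mathcal D$.

By Markov's inequality, with probability at least $1-\delta_A-\varepsilon$,
\[
  \|\xi\|_2\le\sqrt{\mathcal V/\varepsilon}
  \qquad\text{and}\qquad
  \|\At-A^\infty\|_F\le\sqrt{\mathcal D/\delta_A}\le\gamma/2.
\]
We work on this event. There, $\|A^\infty v\|_2\ge\gamma\|v\|_2$ implies
$\|\At v\|_2\ge\frac\gamma2\|v\|_2$, and every column of $\At$ has norm at most
$R_\infty+\gamma/2$.

\smallskip\noindent\textbf{Part (i): oracle OLS.}
The vector $\At_S(\hat\theta_S-\theta_S^\star)$ is the orthogonal projection of
$\xi$ onto the range of $\At_S$. Hence
$\frac\gamma2\|\hat\theta_S-\theta^\star_S\|_2\le\|\xi\|_2
\le\sqrt{\mathcal V/\varepsilon}$, as required.

\smallskip\noindent\textbf{Part (ii): LASSO.}
The column bound and the choice of $\lambda$ give
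$\|\At^\top\xi\|_\infty\le\lambda/2$. Optimality means that
$\At^\top(\xi-\At u)=\lambda g$ for a subgradient $g$ of $\|\cdot\|_1$ at
$\hat\theta^\lambda$. Because $\theta^\star$ is supported on $S$,
\[
  -g\cdot u\le\|\theta^\star\|_1-\|\hat\theta^\lambda\|_1
  \le\|u_S\|_1-\|u_{S^c}\|_1.
\]
Taking the inner product of the optimality condition with $u$ therefore gives
\[
  \|\At u\|_2^2=(\At^\top\xi)\cdot u-\lambda\,g\cdot u
  \le\frac\lambda2\bigl(3\|u_S\|_1-\|u_{S^c}\|_1\bigr).
\]
The left side is nonnegative, so $u\in\mathcal C_S$. It follows that
\[
  \frac{\gamma^2}4\|u\|_2^2\le\|\At u\|_2^2
  \le\frac32\lambda\sqrt s\,\|u\|_2,
\]
and hence $\|u\|_2\le6\lambda\sqrt s/\gamma^2$.
\end{proof}

\begin{remark}[The sampling constant]
In \cite{source}, the coefficient of $Q_{\Delta t}/P$ in the residual scale
depends on $\theta^\star$ only through $K^\star$. The same refinement holds
here. Since $\sum_m\theta_m^\star h_{a,m}$ is the pair feature of $K^\star$, the
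calculation \eqref{eq:sampling} with $K^\star$ in place of $\Phi_m$ bounds
$(\At-A_Y)\theta^\star$ directly.
\end{remark}

\begin{thebibliography}{99}

\bibitem{source}
\emph{Mesh-free weak-form regression for learning interaction kernels from
particle trajectories}. arXiv:2611.18455, November 2026.

\bibitem{BPZ}
D.~Belomestny, M.~Podolskij, and S.-Y.~Zhou.
On nonparametric estimation of the interaction function in particle system
models. arXiv:2402.14419, 2024.

\bibitem{BRT}
P.~J.~Bickel, Y.~Ritov, and A.~B.~Tsybakov.
Simultaneous analysis of Lasso and Dantzig selector.
\emph{Ann. Statist.}, 37:1705--1732, 2009.

\bibitem{CD}
R.~Carmona and F.~Delarue.
\emph{Probabilistic Theory of Mean Field Games with Applications I}.
Springer, 2018.

\bibitem{ES}
B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{Ann. Statist.}, 9:586--596, 1981.

\bibitem{KLT}
V.~Koltchinskii, K.~Lounici, and A.~B.~Tsybakov.
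Nuclear-norm penalization and optimal rates for noisy low-rank matrix
completion. \emph{Ann. Statist.}, 39:2302--2329, 2011.

\bibitem{Ledoux}
M.~Ledoux.
\emph{The Concentration of Measure Phenomenon}.
American Mathematical Society, 2001.

\bibitem{Meleard}
S.~M\'el\'eard.
Asymptotic behaviour of some interacting particle systems; McKean--Vlasov and
Boltzmann models. In \emph{Probabilistic Models for Nonlinear Partial
Differential Equations}, Lecture Notes in Math. 1627, pages 42--95. Springer,
1996.

\bibitem{MB}
D.~A.~Messenger and D.~M.~Bortz.
Learning mean-field equations from particle data using WSINDy.
\emph{Physica D}, 439:133406, 2022.

\bibitem{PW}
M.~Podolskij and F.~Wunderlich.
A functional central limit theorem for particle systems under polynomial growth
conditions, with applications to statistics. arXiv:2610.34347, 2026.

\bibitem{RT}
E.~Rebrova and K.~Tikhomirov.
Coverings of random ellipsoids, and invertibility of matrices with i.i.d.\
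heavy-tailed entries. \emph{Israel J. Math.}, 227:507--544, 2018.

\bibitem{RV}
E.~Rebrova and R.~Vershynin.
Norms of random matrices: local and global problems.
\emph{Adv. Math.}, 324:40--83, 2018.

\bibitem{Steele}
J.~M.~Steele.
An Efron--Stein inequality for nonsymmetric statistics.
\emph{Ann. Statist.}, 14:753--758, 1986.

\bibitem{Sznitman}
A.-S.~Sznitman.
Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de
Saint-Flour XIX---1989}, Lecture Notes in Math. 1464, pages 165--251. Springer,
1991.

\end{thebibliography}
\end{document}
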